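# A Short Proof of the Completeness of Composition and Effectiveness for Causally Ordered Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Galles and Pearl proved that composition and effectiveness, with background axioms for values and for the ordering, are complete for conjunctions of counterfactual statements about finitely many variables in a fixed causal order. We give a proof that needs no maximal consistent set. The equations of a countermodel are chosen in $n$ rounds, one for each variable, and are verified by a single chain of equalities. The proof also shows that $n$ nested case distinctions suffice to derive any entailed statement. The set of premises and the domains of the variables may have any cardinality, provided that proof by cases allows one case for each value.

## 1 Introduction

There are two ways to decide whether some counterfactual statements imply another. One may inspect the structural equation models that satisfy the premises, or one may manipulate the statements by rules. Galles and Pearl (1998, Theorem 4) showed that, when the causal order is given, two substantive rules capture all such implications. They are *effectiveness* (a variable takes the value to which it is set) and *composition* (setting a variable to the value it already has changes nothing). This result is a basis for comparing structural models with potential outcomes [Ibeling and Icard, 2023].

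The proofs known to us share a plan. They enlarge the premises to a maximal consistent set, which decides all counterfactuals simultaneously, read equations off this set, and show by induction that the equations reproduce it. Galles and Pearl, who credit the technique to Halpern, use two nested inductions. Halpern (2000) applies the plan to richer languages and to systems with feedback. The shortest version we know is that of Ibeling and Icard (2019, Theorem 2), who use one induction along the causal order.

For the theorem of Galles and Pearl, there is no need to decide all counterfactuals simultaneously. A statement concerns one intervention, and the response to one intervention uses at most one value of each of the $n$ structural functions. It is therefore enough to keep certain sets of $n$ function values compatible with the premises, each set by itself. The proof never has to check that two such sets are compatible with each other.

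Section 2 defines the models. Section 3 states the axioms and gives the proof, which uses no earlier result about causal models. Section 4 compares it with previous proofs, Section 5 works an example, and Section 6 concludes.

## 2 Causal Models

Fix endogenous variables $V_1,\dots,V_n$, each with a nonempty domain. Let $u$ range over the states of the exogenous variables. For an assignment $v=(v_1,\dots,v_n)$, write $v_{<i}$ for its restriction to $V_1,\dots,V_{i-1}$. An *intervention* $x$ assigns values to a possibly empty set $X$ of endogenous variables. If $W\notin X$, then $xw$ is $x$ extended by $W=w$.

**Definition 1** (causal model) A causal model $M$ has one equation for each $V_i$, giving its value as a function of $u$ and the other endogenous variables. The *submodel* $M_x$ replaces the equations for $X$ by the constants $x$. Each submodel is required to have exactly one solution at each $u$.

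**Definition 2** (statement) A *term* is an expression $Y(x,u)$, also written $Y_x(u)$, where $Y$ is endogenous. A *statement* has the form $Y(x,u)=y$, with $y$ in the domain of $Y$. It is *true in* $M$ if $Y$ has the value $y$ in the solution of $M_x$ at $u$.

**Definition 3** (ordered model) A model is *ordered* if it satisfies

$$Y(xw,u)=Y(x,u)\quad\text{whenever $Y$ precedes $W$ in $V_1,\dots,V_n$ and } Y,W\notin X. \tag{1}$$

Any equations of the form

$$v_i=f_i(v_{<i},u),\qquad i=1,\dots,n, \tag{2}$$

define an ordered model. Indeed, each submodel is solved uniquely by evaluating its equations in order. The value of $V_i$ comes from the first $i$ equations, which are unchanged when a later variable is set.

## 3 Composition and Effectiveness

The axioms are those of Galles and Pearl: the *ordering axiom* (1) and the following four properties.

**Property 1** (composition) For $W\notin X$, $\;W(x,u)=w\implies Y(xw,u)=Y(x,u)$.

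**Property 2** (effectiveness) If $x$ sets $Y$ to $y$, then $Y(x,u)=y$.

**Property 3** (definiteness) $\bigvee_y\,[\,Y(x,u)=y\,]$, where $y$ runs over the domain of $Y$.

**Property 4** (uniqueness) For $y\ne y'$, not both $Y(x,u)=y$ and $Y(x,u)=y'$.

It is immaterial whether composition is taken to include the instances $Y=W$ and $Y\in X$, since these follow from effectiveness.

**Definition 4** (entailment) We write $S\models\sigma$ if $\sigma$ is true in every ordered model in which all members of $S$ are true. We write $S\vdash\sigma$ if $\sigma$ follows from $S$ and the axioms by the rules of logic.

Definiteness and uniqueness enter the proof through two such rules, for a term $t$ and a set of premises $T$:

- **Cases.** If $T\cup\{t=a\}\vdash\sigma$ for every possible value $a$ of $t$, then $T\vdash\sigma$.
- **Clash.** If $T\vdash t=a$ and $T\vdash t=a'$ with $a\neq a'$, then $T\vdash\sigma$.

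For finite domains this is ordinary propositional reasoning. For an infinite domain, definiteness is an infinite disjunction and Cases has infinitely many premises. Section 4 shows that an infinitary rule is then unavoidable.

### 3.1 Soundness

The axioms hold in every ordered model. For composition, a solution of $M_x$ in which $W=w$ also solves $M_{xw}$, and so is its unique solution. The others restate Definitions 1–3. The completeness proof does not use soundness.

### 3.2 Completeness

**Theorem 1** [Galles and Pearl, 1998] *Let $S$ be any set of statements and let $\sigma$ be a statement. If $S\models\sigma$, then $S\vdash\sigma$.*

This covers conjunctions, which can be split into their conjuncts in both premises and conclusion. It also covers entailment over all causal models, since that implies entailment over the ordered ones.

**Lemma 1** *Let $v$ assign values to all the endogenous variables, and let $x$ be its restriction to $X$. For every $k$, the statement $V_k(x,u)=v_k$ is derivable from the statements*

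$$V_i(v_{<i},u)=v_i,\qquad V_i\notin X. \tag{3}$$

**Proof:** Let $x^i$ be the restriction of $v$ to $X\cup\{V_1,\dots,V_i\}$, so that $x^0=x$ and $x^n=v$. We derive

$$V_k(x^0,u)=V_k(x^1,u)=\dots=V_k(x^n,u)=v_k. \tag{4}$$

The last equality is effectiveness. Consider the step from $x^{i-1}$ to $x^i$. If $V_i\in X$, the two interventions are identical. Otherwise $x^{i-1}$ consists of $v_{<i}$ and some settings of variables after $V_i$. The ordering axiom deletes those settings one at a time, giving

$$V_i(x^{i-1},u)=V_i(v_{<i},u)=v_i .$$

Composition now gives $V_k(x^{i-1},u)=V_k(x^i,u)$. ∎

**Proof of Theorem 1:** Suppose $S\nvdash\sigma$. Call a set $D$ of statements *open* if $S\cup D\nvdash\sigma$. We choose functions $f_1,\dots,f_n$ in turn so that, for every $u$ and every assignment $v$, the sets

$$D_i(v,u)=\{\,V_j(v_{<j},u)=f_j(v_{<j},u)\;:\;j\le i\,\}$$

are open. The empty set $D_0$ is open by assumption. At stage $i$, both the open set $D_{i-1}(v,u)$ and the term $V_i(v_{<i},u)$ depend only on $(v_{<i},u)$. By Cases, there is a value $a$ for which this set stays open when $V_i(v_{<i},u)=a$ is added. For each $(v_{<i},u)$, choose such a value as $f_i(v_{<i},u)$.

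Let $M$ be the ordered model (2) defined by these functions. Then

$$\text{every statement true in $M$ is derivable from some open set.} \tag{5}$$

For such a statement reads $V_k(x,u)=v_k$, where $v$ solves $M_x$ at $u$. This $v$ extends $x$ and has $f_i(v_{<i},u)=v_i$ for $V_i\notin X$. So the open set $D_n(v,u)$ contains the statements (3), and Lemma 1 applies.

No open set derives $\sigma$, so by (5) $\sigma$ is false in $M$. Suppose some member $t=a$ of $S$ were false in $M$. By (5), an open set $D$ would derive $t=a'$ for some $a'\ne a$. Clash would then give $S\cup D\vdash\sigma$, although $D$ is open. Hence $M$ satisfies $S$, and $S\not\models\sigma$. ∎

### 3.3 Two Consequences of the Argument

Write $T\vdash_0\sigma$ if $\sigma$ is derivable from $T$ without definiteness. Write $T\vdash_{m+1}\sigma$ if there is a term $t$ such that $T\cup\{t=a\}\vdash_m\sigma$ for every value $a$. Thus $m$ counts nested case distinctions.

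**Corollary 1** (depth) *For a set of statements $S$ and a statement $\sigma$, if $S\models\sigma$ then $S\vdash_n\sigma$.*

**Proof:** Suppose $S\nvdash_n\sigma$. Repeat the construction, now requiring $S\cup D_i(v,u)\nvdash_{n-i}\sigma$. The definition of $\vdash_{n-i+1}$ supplies the value needed at stage $i$. The rest of the proof uses only the sets $D_n(v,u)$, Lemma 1 and Clash, and makes no use of definiteness. ∎

For example, with $n$ binary variables and one exogenous state there are $2^{2^n-1}$ ordered models, but every entailed statement has a derivation with $2^n$ cases.

Lemma 1 also yields the extension to Boolean formulas obtained by Halpern (2000), for a fixed order and finite domains.

**Corollary 2** (Boolean formulas) *If all domains are finite and there are finitely many states $u$, then Theorem 1 holds with Boolean combinations of statements in place of statements.*

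**Proof:** Suppose $S\nvdash\sigma$. There are finitely many terms $V_i(v_{<i},u)$. Using Cases, choose their values $f_i(v_{<i},u)$ one after another, collecting all the resulting statements in a single open set $D$. Let $M$ be the model (2). By Lemma 1, $D$ derives every statement true in $M$. By uniqueness, it derives the negation of every false one. By propositional logic, it then derives every Boolean formula true in $M$. Since $D$ is open, neither $\sigma$ nor the negation of a member of $S$ is true in $M$. ∎

## 4 Comparison with Earlier Proofs

The table lists what each proof uses to build a model and to verify it.

| Proof | Construction | Verification |
|---|---|---|
| Galles and Pearl (1998) | Reduction to consistency; maximal consistent set; induction on the number of variables | Inner induction on the number of unset variables, using soundness of composition |
| Halpern (2000) | Maximal consistent set; extraction of a value for every term | Induction on the number of unset variables, proving existence and uniqueness of solutions |
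| Ibeling and Icard (2019) | Maximal consistent set; extraction of a value for every term | Induction along the order, using composition for a conjunction of values |
| Section 3.2 | $n$ rounds of choices, made on sets of at most $n$ statements | The chain (4), using composition for one variable |

The second and third proofs also establish results that we do not reprove, such as completeness when the order is unknown. However, fixing the order removes neither their maximal consistent set nor their inductive comparison of that set with a model. In Section 3.2 there is no such set, and each link of (4) is obtained directly from the premises, independently of the other links.

Several ingredients are borrowed. Using the terms $V_i(v_{<i},u)$ to define the equations is implicit in Galles and Pearl's induction and explicit in Ibeling and Icard's proof. These terms are the one-step-ahead counterfactuals of the event-tree models of Robins (1986). Lemma 1 is an axiomatic form of the *recursive substitution* used in that literature, which also groups the terms by a single assignment $v$ to state independence assumptions [Shpitser et al., 2020]. Adding a statement while keeping a conclusion underivable is the standard step of Lindenbaum and tableau arguments [Smullyan, 1968]. Our contribution is to take that step separately along each branch of the event tree, and to show by (4) and (5) that this suffices.

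The difference matters when a domain is infinite. Let $V_1$ range over the natural numbers, let $V_2$ be binary, fix $u$, and put

$$S=\{\,V_2(V_1{=}a,\,u)=0\;:\;a=0,1,2,\dots\}.$$

Then $S$ entails $V_2(\emptyset,u)=0$. No finite subset does: if the statement for $a$ is missing, take $f_1=a$ and let $f_2$ equal $1$ at $a$ only. So no sound calculus with finite derivations is complete for infinite sets of premises here.

Moreover, the finite initial parts of $S$, each with $V_2(\emptyset,u)=1$ added, form a chain of consistent sets whose union is inconsistent. The usual chain argument for maximal consistent sets therefore fails. Halpern and Peters (2022), who treat infinite domains in a more general class of models, use a refined maximal set and restrict the language to countably many named values. The proof of Theorem 1 needs no change, because each open set in it is built in at most $n$ steps.

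## 5 Applying the Argument: Example

Take three variables in the order $X,Z,Y$, and suppress $u$. Suppose the premises say that $Y(Z{=}b)=1$ for every $b$, and we wish to derive $Y(\emptyset)=1$. Distinguish cases three times:

$$X(\emptyset)=a,\qquad Z(X{=}a)=b,\qquad Y(X{=}a,Z{=}b)=c .$$

Apply Lemma 1 with $v=(a,b,c)$. For the empty intervention it gives $Y(\emptyset)=c$. For the intervention $Z=b$, using only the first and third assumptions, it gives $Y(Z{=}b)=c$. Thus a case with $c=1$ yields the conclusion, and a case with $c\neq1$ clashes with a premise. These are the two possibilities considered at the end of the proof of Theorem 1.

## 6 Conclusions and Discussion

For finitely many variables in a fixed order, completeness for conjunctions of statements rests on two facts. Composition, effectiveness and the ordering axiom derive any potential response from at most $n$ values of the structural functions. Definiteness allows those values to be chosen, branch by branch, without making an underivable conclusion derivable. Both steps use the causal order, and we make no claim about systems with feedback.

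## References

[Galles and Pearl, 1998] D. Galles and J. Pearl. An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3:151–182, 1998.

[Halpern, 2000] J. Y. Halpern. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12:317–337, 2000. arXiv:cs/0005030.

[Halpern and Peters, 2022] J. Y. Halpern and S. Peters. Reasoning about causal models with infinitely many variables. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2022. arXiv:2112.11362.

[Ibeling and Icard, 2019] D. Ibeling and T. Icard. On open-universe causal reasoning. In *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*, 2019. arXiv:1907.02170.

[Ibeling and Icard, 2023] D. Ibeling and T. Icard. Comparing causal frameworks: Potential outcomes, structural models, graphs, and abstractions. arXiv:2306.14351, 2023.

[Robins, 1986] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period—application to control of the healthy worker survivor effect. *Mathematical Modelling*, 7:1393–1512, 1986.

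[Shpitser et al., 2020] I. Shpitser, T. S. Richardson, and J. M. Robins. Multivariate counterfactual systems and causal graphical models. arXiv:2008.06017, 2020.

[Smullyan, 1968] R. M. Smullyan. *First-Order Logic*. Springer, 1968.
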